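# Placebo Minibatches: An All-or-Nothing Law for Subsampling MCMC in Log-Concave Models with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling Markov chain Monte Carlo (MCMC) methods combine a precomputed summary of a dataset, such as control variates, with random minibatches. We ask what the minibatches contribute. Suppose that the $n$ observations are i.i.d. and that the prior and the likelihood are log-concave in a $d$-dimensional parameter. Take any algorithm that uses an $S$-bit summary and $T$ uniformly drawn observations to produce one approximate posterior draw. We prove that replacing its minibatches by new data from the same population increases its mean total variation distance to the *original* posterior by at most $C\,(d\sqrt{\log 3d}\,(S+d)T/n)^{1/4}$. No smoothness, asymptotic normality or reversibility is needed, and the statement fails without log-concavity. When $S$ and $d$ are $n^{o(1)}$ and the population distribution is known, reading $n^{0.99}$ observations per draw is therefore asymptotically no better than reading none. We also find a sharp transition between needing no minibatch and needing $n^{1-o(1)}$ reads. It occurs in rare-event logistic regression with Gaussian covariates, zero true slope and $\log^2 n\ll d=n^{o(1)}$, at $d/\log n$ events.

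## 1 Introduction

Let $X=(x_1,\dots,x_n)$ be i.i.d. observations from a distribution $P$, and let

$$\pi(\theta)\propto p(\theta)\prod_{i=1}^n p(x_i|\theta)$$

be the posterior of a parameter in an open convex set $\Theta\subset\mathbb R^d$. The model may be misspecified. We call it *log-concave* if $p(\cdot)$ and every $p(x|\cdot)$ are positive and log-concave on $\Theta$, and $\pi$ is almost surely proper. Logistic, probit, Poisson and quantile regression with Gaussian or Laplace priors are examples.

Korattikara, Chen and Welling [15] and Bardenet, Doucet and Holmes [3] proposed to take each Metropolis-Hastings decision from a random subset of the data. The sampler of [3] has a controlled error, but its authors argued that at equilibrium it reads a constant fraction of the data, and they called for variance reduction. Control variates later brought large gains [2, 4, 5, 8]. In [4], however, the same authors report that they obtained such gains only when the posterior was already very close to its Gaussian approximation. They left the other case as an open challenge.

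The underlying question is whether small minibatches can ever supply information about the posterior that the control variates lack. Nagapetyan et al. [17] examined it for stochastic gradient Langevin dynamics. The closest work to ours is by Johndrow, Pillai and Smith [13], who put forward a trilemma: a subsampling chain is slow, or it is inaccurate, or its control variates are nearly sufficient. Their theorems bound the (pseudo-)spectral gap under a fluctuation condition that must be checked for the model and the control variates at hand. Other lower bounds concern the batch size of exact stateless Metropolis-Hastings steps [21] and the size of coresets [7].

This paper proves a single inequality that holds for every log-concave model, every $P$ and every summary. It compares an algorithm with its *placebo version*, which has the same code and the same summary but receives new draws from $P$ in place of minibatches. Unless the algorithm reads on the order of $n/(d\sqrt{\log 3d}\,(S+d))$ observations per draw, the placebo version approximates $\pi$ essentially as well.

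It is a familiar idea that a short summary hardly helps to tell a few real observations from fake ones; presampling in cryptography [20] is built on it. This controls the mean of one fixed test function of the output. Total variation requires a test that depends on the whole dataset, and for such tests the conclusion is false in general, even with a single read. Log-concavity repairs it. Up to a linear term, each observation can only remove posterior mass, and most observations remove very little.

Section 2 defines the algorithms. Section 3 proves the inequality and derives an approximate sufficiency statement of the kind proposed in [13]. Section 4 gives the counterexample without log-concavity and the transition for logistic regression. The latter shows that, within our class of algorithms, the challenge of [4] has no general solution.

## 2 Subsampling schemes and their placebo versions

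### 2.1 Definitions

An *$(S,T)$-scheme* has two stages.

First, it computes a summary $W\in\{0,1\}^S$, which is an arbitrary and possibly randomized function of $X$. Each value $w$ designates a measurable subset $H_w$ of the sample space. The observations in $H_W$ are *retained*, and we write $V$ for their list. The other observations are *ordinary*. The basic case is $H_w=\emptyset$.

Second, a run draws $T$ ordinary observations uniformly without replacement. It passes them, with $W$ and $V$, to an arbitrary Markov kernel $Q$ with values in $\Theta$. Computation is free, and the scheme may depend on $P$. Figure 1 shows a run and its placebo version.

> RUN$(W,V,\text{mode})$
>
> 1. **if** mode = real, draw $x_1^*,\dots,x_T^*$ without replacement from the ordinary observations
> 2. **if** mode = placebo, draw $x_1^*,\dots,x_T^*$ i.i.d. from $P(\cdot\,|\,H_W^c)$
> 3. **return** $\theta\sim Q(W,V,x_1^*,\dots,x_T^*;\,\cdot\,)$

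Figure 1: A real run and a placebo run. The placebo run depends on the dataset only through $(W,V)$.

Let $q$ and $r$ be the laws of the real and placebo outputs given $(X,W)$. Their *errors* are

$$\varepsilon=\mathbb E\|q-\pi\|_{\rm TV},\qquad \varepsilon_0=\mathbb E\|r-\pi\|_{\rm TV},$$

where total variation takes values in $[0,1]$. Since we condition on $W$, returning a posterior draw stored in the summary does not give a small error.

### 2.2 Algorithms covered

For an MCMC method, $W$ holds the starting point, the control variates, the tuning parameters and any bounds on the likelihood terms, all in finite precision. The kernel $Q$ runs the chain and returns its final state. Thus $T$ counts the distinct observations read over a whole run. Sampling with replacement and repeated minibatches can be simulated inside $Q$. This describes the confidence samplers of [3, 4], stochastic gradient methods, and piecewise deterministic samplers with uniform subsampling. Corollary 3.4 treats a random number of reads.

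Suppose that nothing is retained and that the summary does not depend on the order of the data. Then reads at adaptively chosen positions are covered too. Shuffling the data before each run turns them into uniform draws, and by exchangeability and convexity this does not increase the error.

The sets $H_w$ accommodate importance sampling. Suppose that observations are to be drawn independently, proportionally to a score determined by $W$ and the observation. Retain those whose score exceeds a threshold determined by $W$. If at least $j$ observations reach the threshold, rejection sampling produces each such draw with at most $n/j$ uniform reads on average.

## 3 Analysis

In this section the model is log-concave, and $C$ is a universal constant that may change from line to line. We use three known facts.

**(F1)** A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$, and it exceeds its mean with probability at least $1/e$ [16, Lemmas 5.4 and 5.5].

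**(F2)** Let $\mu$ be a positive log-concave probability density on $\Theta$ with covariance at most $\sigma^2I$. Every bounded locally Lipschitz function $v$ on $\Theta$ satisfies

$$\mu(|v-\mu(v)|)\le C\sigma\sqrt{\log 3d}\;\mu(|\nabla v|).$$

This is the functional form of Klartag's isoperimetric bound [14, Theorem 1.2]. The case $d=1$ is classical.

**(F3)** Fix a measurable $\Gamma:\Theta\to[-\infty,\infty]$. The sets $\{\theta:a+b\cdot\theta>\Gamma(\theta)\}$, with $(a,b)\in\mathbb R^{d+1}$, have VC dimension at most $d+2$. Let $D$ be the largest difference, over these sets, between a probability measure and the empirical measure of $K$ independent draws from it. Then $\mathbb P(D>C\sqrt{d/K}+t)\le e^{-2Kt^2}$ [11, Chapters 2–4].

### 3.1 Linearizing a subset of the observations

Fix the dataset. Put $f_0=-\log p$, $f_i=-\log p(x_i|\cdot)$ and $F=\sum_{i=0}^nf_i$. Let $\bar\theta$ be the posterior mean and $a_i$ a subgradient of $f_i$ at $\bar\theta$. Define

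$$g_i(\theta)=f_i(\theta)-f_i(\bar\theta)-a_i\cdot(\theta-\bar\theta),\qquad \tau_i=\pi\big((\theta-\bar\theta)\cdot\nabla g_i\big).$$

The gradients exist almost everywhere. Convexity gives $g_i\ge0$ and $\tau_i\ge\pi(g_i)$.

**Lemma 3.1.** *We have $\sum_{i=1}^n\tau_i\le d$.*

*Proof.* Translate so that $\bar\theta=0$. For $0<t<1$, a change of variables gives

$$\pi\big(e^{F(\theta)-F(t\theta)}\big)=t^{-d}\pi(t\Theta)\le t^{-d}.$$

Linear functions have mean zero, so Jensen's inequality yields

$$\sum_{i=0}^n\pi\big(g_i(\theta)-g_i(t\theta)\big)\le-d\log t.$$

Each integrand is nonnegative. Divide by $1-t$, let $t\uparrow1$, and apply Fatou's lemma. □

For $R\subset\{1,\dots,n\}$, write $g_R=\sum_{i\in R}g_i$ and $\tau_R=\sum_{i\in R}\tau_i$, and set

$$\pi_R=e^{g_R}\pi=\exp\Big(a+b\cdot\theta-f_0-\sum_{i\ge1,\ i\notin R}f_i\Big). \tag{1}$$

This unnormalized density dominates $\pi$. The observations in $R$ enter it only through the $d+1$ numbers $(a,b)$. The next lemma bounds its excess mass. It plays the part that sampling lemmas play in geometric optimization [12].

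**Lemma 3.2.** *For every $R$,*

$$1\wedge\int(\pi_R-\pi)\,d\theta\le C\sqrt{\log 3d}\;\tau_R.$$

*Proof.* By affine invariance, assume that $\pi$ has mean zero and identity covariance. We may assume $\tau_R>0$, since otherwise $g_R=0$.

The convex set $B=\{g_R\le10\tau_R\}$ has $\pi(B)\ge0.9$. It contains every $v$ with $|v|\le1/4$. Otherwise it would miss a half-space $\{u\cdot\theta>1/4\}$ with $|u|=1$, whose mass is at least $1/e-1/4>0.1$ by (F1). For such $v$, convexity gives

$$v\cdot\nabla g_R(\theta)\le g_R(v)-g_R(\theta)+\theta\cdot\nabla g_R(\theta)\le10\tau_R+\theta\cdot\nabla g_R(\theta).$$

Maximizing over $v$ and integrating, we obtain

$$\pi(|\nabla g_R|)\le44\,\tau_R. \tag{2}$$

Let $M(t)=\pi(e^{tg_R})$ for $t\in[0,1]$. This nondecreasing function is left-continuous by monotone convergence. It is also right-continuous at any $t<1$ where it is finite. Indeed, the convex function $F-tg_R$ then grows at least linearly, and the convex function $F-g_R$ has an affine minorant. Their convex combination $F-t'g_R$ grows at least linearly for $t'$ slightly above $t$, so dominated convergence applies. We can therefore choose $t$ with $M(t)=M(1)\wedge2$.

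The probability density $\mu=e^{tg_R}\pi/M(t)$ is log-concave and at least $\pi/2$. For a unit vector $u$, Chebyshev's inequality gives $\mu(|u\cdot\theta|\le2)\ge3/8$. By (F1), the standard deviation of $u\cdot\theta$ under $\mu$ is at most $11$. Applying (F2) to the function $\pi/\mu=M(t)e^{-tg_R}$ and using (2), we get

$$\|\pi-\mu\|_{\rm TV}\le C\sqrt{\log 3d}\;\pi(|\nabla g_R|)\le C\sqrt{\log 3d}\;\tau_R.$$

Consequently,

$$\frac1{M(t)}=\mu(e^{-tg_R})\ge\pi(e^{-tg_R})-\|\pi-\mu\|_{\rm TV}\ge1-\tau_R-C\sqrt{\log 3d}\;\tau_R.$$

The quantity to be bounded equals $M(t)-1$, which is at most $2(1-1/M(t))$. □

### 3.2 The placebo inequality

**Theorem 3.3.** *Let the data be i.i.d. and the model log-concave. Every $(S,T)$-scheme that retains at most $n/2$ observations satisfies*

$$\varepsilon_0\le\varepsilon+C\gamma,\qquad\text{where }\ \gamma=\left(\frac{d\sqrt{\log 3d}\,(S+d)\,T}{n}\right)^{1/4}. \tag{3}$$

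*Proof.* We may assume $T\ge1$ and $\gamma\le1/2$. Set $K=\lceil(S+d)/\gamma^2\rceil$, so that $KT\le n/2$.

A placebo law may have a singular part. By its density we mean the density of its absolutely continuous part, set to $+\infty$ on a Lebesgue null set that carries the singular part.

*Step 1: a test for the distance.* Let $\varphi(t)=1\wedge\big((t-1)_+/\gamma\big)$ and $\chi=\varphi(\pi/r)$. The function $\chi$ vanishes where $\pi\le r$ and equals one where $\pi\ge(1+\gamma)r$. On the remaining set, $\pi-r$ integrates to at most $\gamma$. Hence

$$\|\pi-r\|_{\rm TV}\le\gamma+\pi(\chi)-r(\chi)\le\gamma+\|\pi-q\|_{\rm TV}+q(\chi)-r(\chi). \tag{4}$$

*Step 2: runs with a fixed summary.* Fix $w\in\{0,1\}^S$, which need not equal $W$. Classify the observations using $H_w$, and let $r_w$ be the corresponding placebo law. If fewer than $n/2$ observations are ordinary, set $D_w=0$.

Otherwise, use independent randomness to choose a uniform ordered list $R_w$ of $KT$ distinct ordinary indices. Split it into $K$ blocks of length $T$, and apply $Q$ independently to each block with summary $w$. Let $\hat r_w$ be the empirical measure of the $K$ outputs.

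Condition on which indices are ordinary, on $R_w$, and on all observations outside $R_w$. The observations in $R_w$ are then i.i.d. from $P(\cdot|H_w^c)$, so the outputs are i.i.d. from $r_w$. The function

$$\Gamma_w=f_0+\sum_{i\ge1,\ i\notin R_w}f_i+\log r_w$$

is fixed by the conditioning. Let $D_w$ be the largest difference between $\hat r_w$ and $r_w$ over the sets $\{a+b\cdot\theta>\Gamma_w\}$. By (F3), a union bound over $w$, and integration of the tail,

$$\mathbb E D_W\le\mathbb E\max_wD_w\le C\sqrt{(S+d)/K}\le C\gamma. \tag{5}$$

*Step 3: freeing the test from the minibatches.* Write $R=R_W$ and $\chi_R=\varphi(\pi_R/r)$. Since $\pi_R\ge\pi$, we have $\chi_R\ge\chi$. Moreover,

$$\chi_R=\frac1\gamma\int_0^\gamma\mathbb 1\{\pi_R>(1+t)r\}\,dt.$$

By (1), each set in this integral has the form $\{a+b\cdot\theta>\Gamma_W\}$. Since $\varphi$ is $1/\gamma$-Lipschitz with values in $[0,1]$,

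$$\hat r_W(\chi)\le\hat r_W(\chi_R)\le r(\chi_R)+D_W\le r(\chi)+\frac1\gamma\Big(1\wedge\int(\pi_R-\pi)\Big)+D_W. \tag{6}$$

Now condition on $(X,W)$ only. This fixes $\chi$, and each of the $K$ outputs has law $q$. The left side of (6) therefore has conditional mean $q(\chi)$. Each index belongs to $R$ with probability at most $2KT/n$, so Lemma 3.1 gives $\mathbb E\tau_R\le2dKT/n$. Lemma 3.2 and (5) yield

$$\mathbb E\big[q(\chi)-r(\chi)\big]\le C\,\frac{d\sqrt{\log 3d}\,KT}{n\gamma}+C\gamma\le C\gamma.$$

Taking expectations in (4) proves (3). □

### 3.3 Consequences

A placebo run is itself a run of an $(S,0)$-scheme. Any lower bound on the error of summaries therefore extends to subsampling algorithms.

**Corollary 3.4.** *Let the data be i.i.d. and the model log-concave. Let $e(S,T)$ be the infimum of the error over $(S,T)$-schemes that retain nothing and may depend on $P$. Then*

$$e(S,0)-C\gamma\le e(S,T)\le e(S,0).$$

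*If such a scheme instead stops adaptively, with mean number of reads $\bar T$ and error $\varepsilon\le e(S,0)-\eta$ for some $\eta>0$, then*

$$\bar T\ge\frac{\eta^5\,n}{C\,d\sqrt{\log 3d}\,(S+d)}.$$

*Proof.* The lower bound on $e(S,T)$ is (3), and the upper bound holds because reads can be ignored. For the last claim, cut the run off after $T=\lfloor2\bar T/\eta\rfloor$ reads. By Markov's inequality this adds at most $\eta/2$ to the error, so $\eta/2\le C\gamma$. □

Since $e(0,n)=0$, this is an all-or-nothing law when $S$ and $d$ are $n^{o(1)}$. The optimal error changes by $o(1)$ between $T=0$ and $T=n^{1-\zeta}$, for any fixed $\zeta>0$, and it vanishes at $T=n$.

When the model is correct, the placebo can be produced without knowing $P$. One real run is enough to calibrate it.

**Corollary 3.5.** *Consider a log-concave model with a proper prior. Let $\theta_0$ be drawn from the prior and the data be i.i.d. from $p(\cdot|\theta_0)$. Take an $(S,T)$-scheme that does not depend on $\theta_0$, retains at most $n/2$ observations, and has error $\varepsilon$ under this joint law. Let $\theta_1$ be the output of one real run, and let $r_\vartheta$ be the placebo law with $p(\cdot|\vartheta)$ in place of $P$. Then*

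$$\mathbb E\|r_{\theta_1}-\pi\|_{\rm TV}\le2\varepsilon+C\gamma,\qquad \mathbb E\big\|\mathrm{Law}(\theta_0\,|\,W,V,\theta_1)-\pi\big\|_{\rm TV}\le4\varepsilon+2C\gamma.$$

*Proof.* Apply Theorem 3.3 given $\theta_0$ and average, to get $\mathbb E\|r_{\theta_0}-\pi\|_{\rm TV}\le\varepsilon+C\gamma$. Given $(X,W)$, the variables $\theta_0$ and $\theta_1$ are independent with laws $\pi$ and $q$. Replacing $\theta_0$ by $\theta_1$ thus changes the expectation by at most $\varepsilon$.

The conditional law in the second claim equals $\mathbb E[\pi\,|\,W,V,\theta_1]$. By Jensen's inequality, its mean distance to $r_{\theta_1}$ is at most $\mathbb E\|\pi-r_{\theta_1}\|_{\rm TV}$. The triangle inequality concludes. □

So if a scheme is accurate and $\gamma$ is small, its stored information together with one output is a nearly sufficient statistic. All later minibatches can be simulated from the model. In regression, this simulation requires the law of the covariates.

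## 4 Examples

### 4.1 On the role of log-concavity

Identify $\Theta=(0,1)$ with a circle, up to one point. Take the prior and $P$ uniform, and let

$$p(x|\theta)=\tfrac12+\tfrac12n^3\,\mathbb 1\{\mathrm{dist}(x,\theta)\le n^{-3}/2\}.$$

**Proposition 4.1.** *In this model, $e(0,1)\le2/n$ and $e(S,0)\ge1-(S+4)/n$.*

*Proof.* Let $A_i$ be the arc of length $n^{-3}$ centred at $x_i$. The arcs are disjoint with probability at least $1-1/n$, and then $\pi=(1+n^3\sum_i\mathbb 1_{A_i})/(n+1)$. Reading one observation and returning a uniform point of its arc gives a law $q$ within $1/n$ of $\pi$.

For a fixed law $r_w$, the variables $U_{w,i}=1\wedge nr_w(A_i)$ are independent with mean at most $n^{-2}$. Hence $\mathbb E\exp(\sum_iU_{w,i})\le e^{2/n}$, which gives $\mathbb E\max_w\sum_iU_{w,i}\le S+2$. When the arcs are disjoint, $1-\|r_w-q\|_{\rm TV}\le n^{-1}\sum_iU_{w,i}$. The second claim follows. □

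### 4.2 Bayesian logistic regression with rare events

Let $x_i=(z_i,y_i)$ and $\theta=(\alpha,\beta)\in\mathbb R\times\mathbb R^{d-1}$. The model is $\mathbb P(y=1|z,\theta)=\sigma(\alpha+\beta\cdot z)$, where $\sigma$ is now the logistic function. The prior is $\mathcal N(0,I_d)$.

The covariates follow the standard Gaussian law $\mathsf N$. The labels are independent of them, with

$$\mathbb P(y_i=1)=\frac{\lambda d}{n\log n}$$

for a fixed $\lambda>0$. The model is thus well specified, with zero true slope. An observation with $y_i=1$ is an *event*.

**Theorem 4.2.** *In this setting, let $n\to\infty$ with $d/\log^2n\to\infty$ and $\log d/\log n\to0$.*

*(i) If $\lambda>1$, there is a $(0,0)$-scheme that retains only the events and whose error tends to $0$.*

*(ii) If $\lambda<1$ and $\lambda\ne1/2$, there is $c=c(\lambda)\in(0,1)$ with the following property. Every sequence of schemes with $S\le n^c$, at most $n^c$ retained observations, and $(S+1)T\le n^{1-\zeta}$ for some fixed $\zeta>0$, has error tending to $1$. One can take $c(\lambda)\to1$ as $\lambda\to0$.*

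Part (ii) also limits importance sampling. Suppose $S=n^{o(1)}$, and use as threshold in Section 2.2 the upper $(n^{c-1}/2)$-quantile of the score under $P$. By Chernoff and union bounds, with probability tending to one at most $n^c$ observations exceed it and at least $n^c/4$ reach it. Then $n^{c-\zeta}$ importance draws cost $O(n^{1-\zeta})$ uniform reads on average, so their error also tends to one.

The approximation used in (i) is related to Owen's infinitely imbalanced limit [19], and it breaks down as in the freezing of the random energy model [10]. In (ii), the non-events act like the facets of Nazarov's random polytope [18]. The proof of (ii) uses planting [1] and a union bound over memory states in the style of [6].

Below, constants may depend on $\lambda$, and limits of data-dependent quantities are in probability.

#### 4.2.1 Averaging out the non-events

Write $\ell=\log n$, $h_*=\sqrt{2\ell}$ and $\kappa=2\lambda$. The number $k$ of events satisfies $kh_*^2\sim\kappa d$. For a parameter $\theta$, put

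$$s=|\beta|,\qquad u=\beta/s,\qquad h=-\alpha/s,\qquad \sigma_\theta(z)=\sigma(\alpha+\beta\cdot z),\qquad m(\theta)=\mathsf N(\sigma_\theta).$$

Let $L(\theta)$ be the product of $\sigma_\theta(z_j)$ over the events. Define

$$\tilde\pi=\frac{p\,L\,(1-m)^{n-k}}{\tilde Z},\qquad \nu=\frac{p\,L}{\tilde Z},$$

where $\tilde Z$ normalizes $\tilde\pi$. Both depend only on the events, and $\tilde\pi\le\nu$.

Let $\psi(t)=(1+t^2)/2$ for $t\le1$ and $\psi(t)=t$ for $t\ge1$. Set

$$\Psi(s)=h_*^2\,\psi(s/h_*),\qquad \delta=3(\log d)/\ell,\qquad \Omega=\{\alpha\le-(1-\delta)\Psi(s)\}.$$

Note that $\delta\to0$ and $\Psi(s)\ge\max(\ell,h_*s)$. Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^{d-1}$. For fixed $\rho\in(0,1)$, a cap $\{u\cdot u'\ge\rho\}$ has $\omega$-measure $(1-\rho^2)^{d/2}e^{o(d)}$.

**Lemma 4.3.** *(a) If $\lambda>1$, there is $t_0<1$ such that $\tilde\pi(\Omega\cap\{s\le t_0h_*\})\to1$.*

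*(b) If $\lambda<1$ and $\lambda\neq1/2$, there are $t_0>1$ and $J>0$ such that the set*

$$G=\Omega\cap\{s\ge t_0h_*,\ nm\ge\sqrt\ell\}$$

*satisfies $\tilde\pi(G)\to1$ and, with probability tending to one,*

$$\nu(\Omega\cap\{u\in A\})\le e^{Jd}\,\omega(A)\quad\text{for all Borel sets }A. \tag{7}$$

*One can take $J\to0$ as $\lambda\to0$.*

*Proof.* We first bound $m$. The inequality $\sigma(x)\le e^{tx}$ holds for $0\le t\le1$. Taking $t=1\wedge(h_*/s)$ shows that

$$\alpha\le-\Psi(s)\ \Longrightarrow\ m\le1/n\ \Longrightarrow\ (1-m)^{n-k}\ge1/4. \tag{8}$$

In the other direction, $m\ge\frac12\bar\Phi(t)(1\wedge e^{\alpha+st})$ for every $t$, where $\bar\Phi$ is the Gaussian tail. Take $t=(1-\delta)s'$ with $s'=s\wedge h_*$. Outside $\Omega$ we have $\alpha+st\ge-(1-\delta)(\ell-s'^2/2)$, so for large $n$

$$nm\ge\frac{e^{\delta\ell}}{Ch_*}\ge d^2\quad\text{on }\Omega^c. \tag{9}$$

In both cases below we will find $\tilde Z\ge e^{-Cd\log d}$. Together with (9), this gives $\tilde\pi(\Omega)\to1$.

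*The case $\kappa>1$.* The mean covariate $\bar z$ of the events satisfies $|\bar z|/h_*\to\kappa^{-1/2}<1$. Write $b=\beta/h_*$. Let $v_1$ be its component along $\bar z$, and $v_2$ the norm of its orthogonal part. Put

$$I(v_1,v_2)=\log v_2-\kappa\,\psi\Big(\sqrt{v_1^2+v_2^2}\Big)+\sqrt\kappa\,v_1.$$

This function tends to $-\infty$ as $v_2\to0$, and decreases at least linearly at infinity. It has a single critical point, which is its maximizer:

- For $\kappa>2$, it is $v_1=v_2=\kappa^{-1/2}$, so $|b|=\sqrt{2/\kappa}<1$.
- For $1<\kappa<2$, it satisfies $v_1=|b|/\sqrt\kappa$ and $v_2^2=|b|/\kappa$, so $|b|=1/(\kappa-1)>1$.

Let $c_n=p(0)h_*^{d-1}$. Use $L\le e^{k(\alpha+\beta\cdot\bar z)}$ and integrate over $\alpha$. The density of $b$ under $pL\mathbb 1_\Omega$ is then at most

$$c_n\exp\Big(-d\big[\kappa\psi(|b|)-\sqrt\kappa\,v_1+o(1)(1+|b|)\big]\Big), \tag{10}$$

uniformly in $b$. The volume element is $db=|\mathbb S^{d-3}|\,v_2^{d-3}\,dv_1dv_2$.

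For a matching lower bound, let $B$ be the set where $(v_1,v_2)$ is within $1/d$ of the maximizer and $-\Psi(s)-1\le\alpha\le-\Psi(s)$. On $B$, we have $|\theta|^2=O(\ell^2)=o(d)$ and $\alpha+\beta\cdot\bar z\le0$. The latter implies

$$\log L\ge k(\alpha+\beta\cdot\bar z)-k\log2-\sum_{\text{events}}|\beta\cdot(z_j-\bar z)|.$$

Given the labels, the residuals $z_j-\bar z$ are independent of $\bar z$, which determines $B$. The average over $B$ of the last sum therefore has conditional expectation $O(kh_*)=o(d)$. By (8) and the inequalities of Markov and Jensen,

$$\tilde Z\ge c_n|\mathbb S^{d-3}|\,e^{d(\max I-o(1))}.$$

Comparing with (10) shows that, under $\tilde\pi$, the pair $(v_1,v_2)$ concentrates at the maximizer. This gives the claims about $s$. Also, (10) is at most $c_ne^{o(d)-d|b|/C}$. Integrating this bound along rays and dividing by $\tilde Z$ gives (7) for some constant $J$.

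*The case $\kappa<1$.* Under the prior, $|\theta|$, $h$ and $u$ are independent. The direction $u$ is uniform, and $h$ has density proportional to $(1+h^2)^{-d/2}$. Both $\{h_*\le h\le h_*+1\}$ and $\{h\ge(1-\delta)h_*\}$ thus have prior mass $h_*^{-d}e^{o(d)}$.

Since $k=o(d)$, all $k$ singular values of the matrix of event covariates are $(1+o(1))\sqrt d$ [9, Theorem II.13]. Normalizing the least-norm solution of the equations $v\cdot z_j=1$ gives a unit vector $u_0$ with

$$u_0\cdot z_j\ge(1-o(1))\sqrt{d/k}\sim h_*/\sqrt\kappa\quad\text{for every event.}$$

A uniform unit vector orthogonal to $u_0$ has all its inner products with these $z_j$ bounded by $C\sqrt{\log d}=o(h_*)$ in absolute value, with probability at least $1/2$. Define $\rho_1>\sqrt\kappa$ by $1-\rho_1^2=(1-\kappa)^2$. Considering the cap $\{u\cdot u_0\ge\rho_1\}$, we get

$$\omega\{u:\ u\cdot z_j\ge h_*+1\text{ for all events}\}\ge(1-\kappa)^de^{-o(d)}.$$

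Take $u$ in this set, $h\in[h_*,h_*+1]$ and $|\theta|\ge\sqrt d/2$. Then $s\ge h_*$, (8) applies, and $L\ge2^{-k}$. Hence

$$\tilde Z\ge h_*^{-d}(1-\kappa)^de^{-o(d)}.$$

As $\Omega\subset\{h\ge(1-\delta)h_*\}$ and $L\le1$, (7) holds with $J=-2\log(1-\kappa)$. The prior mass of $\{s\le2h_*\}$ is at most $(Ch_*/\sqrt d)^{d-1}$. This is $o(\tilde Z)$ because $h_*^2=o(\sqrt d)$, so we can take $t_0=2$.

*The condition on $nm$.* Suppose that $\theta\in\Omega$ and $nm(\theta)<\sqrt\ell$, and increase $\alpha$ by one. The prior density is multiplied by $e^{-\alpha-1/2}\ge e^{(1-\delta)\ell-1/2}$. The factor $L$ increases, and $m$ is multiplied by at most $e$. So the density $\tilde\pi$ is multiplied by at least $e^{\ell/2}$. The set of such $\theta$ therefore has $\tilde\pi$-mass at most $e^{-\ell/2}$. □

#### 4.2.2 Proof of Theorem 4.2

Let $\mathbb E'$ denote expectation given the labels and the covariates of the events. Define

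$$\Lambda(\theta)=\prod_{\text{non-events}}\frac{1-\sigma_\theta(z_i)}{1-m(\theta)}.$$

Then $\mathbb E'\Lambda(\theta)=1$, $\ \pi=\Lambda\tilde\pi/\tilde\pi(\Lambda)$, and $\Lambda\tilde\pi\le\nu$.

*Proof of (i).* The scheme outputs a draw from $\tilde\pi$. Choose $\xi\in(0,1]$ with $(1+\xi)t_0^2<1$. On $\Omega\cap\{s\le t_0h_*\}$, the bound $\sigma(x)^2\le e^{(1+\xi)x}$ gives

$$n\,\mathsf N(\sigma_\theta^2)\le\exp\big(-\xi\ell+\xi(1+\xi)t_0^2\ell+o(\ell)\big)\to0.$$

The inequalities $1-x/2-x^2/2\le\sqrt{1-x}\le1-x/2$ on $[0,1]$ imply $\mathbb E'\sqrt\Lambda\ge(1-\mathsf N(\sigma_\theta^2))^n$. This tends to one uniformly on that set. By Cauchy–Schwarz, $\mathbb E'|\Lambda-1|\le\{8(1-\mathbb E'\sqrt\Lambda)\}^{1/2}$, which tends to zero there. Elsewhere $\mathbb E'|\Lambda-1|\le2$. Lemma 4.3(a) now gives

$$\|\pi-\tilde\pi\|_{\rm TV}\le\tilde\pi(|\Lambda-1|)\to0.\qquad\square$$

*Proof of (ii).* Choose $\rho\in(0,1)$ with $e^{2J}\sqrt{1-\rho^2}<1$. Put $c_0=(1-\rho)/(1+\rho)$ and fix any $c\in(0,c_0)$. As $\lambda\to0$, we can take $\rho\to0$ and $c\to1$. Under the hypotheses, $\gamma\to0$ in (3). By Theorem 3.3, it suffices to prove that $\varepsilon_0\to1$.

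*Step 1: posterior directions are spread out.* Let $\theta,\theta'\in G$ with $u\cdot u'\le\rho$. For $0\le t\le s$ we have $\sigma_\theta(z)\le e^{t(u\cdot z-h)}$. Taking $t=h_*/(1+\rho)$ for both parameters gives

$$\mathsf N(\sigma_\theta\sigma_{\theta'})\le\exp\Big(-\frac{(1-2\delta)h_*^2}{1+\rho}\Big)=n^{-1-c_0+o(1)}. \tag{11}$$

Since $m\le1/2$ on $G$, such pairs satisfy

$$\mathbb E'[\Lambda(\theta)\Lambda(\theta')]\le\exp\big(4n\,\mathsf N(\sigma_\theta\sigma_{\theta'})\big)=1+o(1).$$

By (7) and $\Lambda\tilde\pi\le\nu$, the other pairs contribute at most $e^{2Jd}(1-\rho^2)^{d/2}e^{o(d)}=o(1)$ to the second moment of $\tilde\pi(\Lambda\mathbb 1_G)$. Its first moment is $\tilde\pi(G)\to1$. Hence $\tilde\pi(\Lambda\mathbb 1_G)\to1$, while $\tilde\pi(\Lambda\mathbb 1_{G^c})\to0$ by Markov's inequality.

It follows that $\pi(G)\to1$ and that, with probability tending to one, $\pi\le2\Lambda\tilde\pi\le2\nu$. By (7), we then have

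$$\pi(G\cap\{u\cdot u'>\rho\})\le n^{-3}\quad\text{for every unit vector }u'. \tag{12}$$

*Step 2: a posterior draw reveals an underpopulated half-space.* Let $A_\theta=\{z:\alpha+\beta\cdot z\ge0\}$ and $\mu(\theta)=n\,\mathsf N(A_\theta)$. Let $N(\theta)$ be the number of non-events with covariate in $A_\theta$.

On $G$ we have $m\le e^{\ell-h_*h}$. This implies $m\le n^{-1+2\delta}$ and, since $nm\ge1$, also $h\le h_*$. With $\phi$ the Gaussian density,

$$m\le\bar\Phi(h)+\int_0^\infty e^{-st}\phi(h-t)\,dt\le\bar\Phi(h)+\frac{\phi(h)}{s-h}\le C\,\bar\Phi(h).$$

Thus $\mu(\theta)\ge\sqrt\ell/C$ on $G$.

Reweight the law of the non-events by $\Lambda(\theta)$. Their covariates remain independent, and $N(\theta)$ becomes binomial with mean at most $\mu(\theta)/(2(1-m))$. Hence

$$\mathbb E'\big[\Lambda(\theta)\,\mathbb 1\{N(\theta)>0.6\,\mu(\theta)\}\big]\to0$$

uniformly on $G$. By Step 1, $\pi(G\cap\{N\le0.6\mu\})\to1$.

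*Step 3: the retained region covers little of this half-space.* If $P(H_w)>10n^{c-1}$, then $H_w$ contains at most $n^c$ observations with probability at most $e^{-4n^c}$. Write $H_w'=\{z:(z,0)\in H_w\}$. A union bound over $w$ shows that $\mathsf N(H_W')\le11n^{c-1}$ with probability tending to one.

We have $\mathbb 1_{A_\theta}\le2\sigma_\theta$. By Cauchy–Schwarz, (11) and (12),

$$\int_G\mathsf N(A_\theta\cap H_W')\,\pi(d\theta)\le\Big(\mathsf N(H_W')\iint_{G\times G}\mathsf N(A_\theta\cap A_{\theta'})\,\pi(d\theta)\pi(d\theta')\Big)^{1/2}=o(1/n).$$

Call $\theta$ *good* if

$$\theta\in G,\qquad N(\theta)\le0.6\,\mu(\theta),\qquad n\,\mathsf N(A_\theta\setminus H_W')\ge0.95\,\mu(\theta).$$

We have shown that the posterior mass of the good points tends to one.

*Step 4: the placebo cannot find many such half-spaces.* Suppose that $\varepsilon_0\not\to1$. Along a subsequence, there is then $a>0$ such that $\|r-\pi\|_{\rm TV}\le1-a$ with probability at least $a$.

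Let $K=\lceil n^c\rceil$. For each $w$, draw $\theta_{w,1},\dots,\theta_{w,K}$ independently from $r_w$. For $E\subset\{1,\dots,K\}$, set

$$U_{w,E}=\Big(\bigcup_{i\in E}A_{\theta_{w,i}}\Big)\setminus H_w'.$$

For $w=W$, couple each draw maximally, and independently, with a posterior draw. Apply the law of large numbers, Step 3 and (12). With probability at least $a/2$ for large $n$, there is a set $E$ of at least $aK/2$ indices whose draws are good and whose directions have pairwise inner products at most $\rho$. Bonferroni's inequality and (11) give

$$n\,\mathsf N(U_{W,E})\ge0.95\sum_{i\in E}\mu(\theta_{W,i})-|E|\,K\,n^{-c_0+o(1)}\ge0.9\sum_{i\in E}\mu(\theta_{W,i}).$$

So, with probability bounded away from zero, some pair $(w,E)$ has these three properties:

1. At least $0.9n$ non-events are ordinary for $w$.
2. We have $n\,\mathsf N(U_{w,E})\ge aK\sqrt\ell/C$.
3. The set $U_{w,E}$ contains at most $\frac23n\,\mathsf N(U_{w,E})$ covariates of non-events.

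Now fix $(w,E)$. Condition on the labels, on the indices and values of the observations in $H_w$, and on the draws $\theta_{w,i}$. The covariates of the ordinary non-events are then i.i.d. from $\mathsf N$ conditioned to lie outside $H_w'$. Under property 1, the number of them in $U_{w,E}$ is binomial with mean at least $0.9\,n\,\mathsf N(U_{w,E})$.

By the Chernoff bound, the three properties hold together with probability at most $\exp(-aK\sqrt\ell/C)$. There are only $2^{S+K}\le4^K$ pairs $(w,E)$, and $\ell\to\infty$. This is a contradiction. □

## 5 Conclusion

For log-concave models with i.i.d. data, a sampler with a short summary and small uniform minibatches is accurate only if the summary and the population distribution already nearly determine the posterior. This accounts for the pattern reported in [4], and it applies to every choice of control variates. Rare-event logistic regression shows that both alternatives occur in a standard model, with a sharp boundary between them.

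Theorem 3.3 concerns information, and it leaves two uses for real minibatches. They may be the only practical way to sample from $P$. They can also remove a residual error smaller than the additive term in (3), as exact subsampling methods do. We do not claim that the exponent $1/4$ or the dependence on $d$ is optimal. Theorem 4.2 leaves open the values $\lambda=1$ and $\lambda=1/2$, and neither theorem covers data structures whose size is comparable to that of the dataset.
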